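# A LOWER BOUND FOR THE FLUCTUATIONS OF THE $L_2$ ERROR OF POSITIVE LINEAR DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest norming in the central limit theorem for the integrated squared error of the positive wavelet density estimator is $n^{9/10}$. We consider all linear estimators whose kernel is nonnegative and has unit mass. It is shown that if the mean integrated squared error is at most a small number $R$ at five fixed smooth densities, then at one of them the error fluctuates by at least a constant times $n^{-1}(R+n^{-2/5})^{-1/4}$. This order is attained for $R\ge n^{-4/5}$. On the circle, for the rotations of a positive $C^2$ density with nonzero first Fourier coefficient, the minimax variance of the error is found with its exact constant when $n^{-4/5}\ll R\ll n^{-2/5}$. For cardioid densities it is found whenever $n^{-4/5}\ll R\ll1$, and is attained by a shuffled box kernel estimator.

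*Key words and phrases:* Positive wavelet density estimator, integrated squared error, lower bound, Markov kernel, U-statistic.

## 1. Introduction

Suppose that a density $f$ is estimated from an iid sample $X_1,\dots,X_n$ by $\hat f_n$, and write $I_n=\int(\hat f_n-f)^2$. Central limit theorems for $I_n$ were given by Bickel and Rosenblatt (1973) and Hall (1984) for kernel estimators, and by Zhang and Zheng (1999) for orthogonal wavelet estimators. Lu (2012) added a Berry–Esseen bound in the wavelet case. Ghorai (2003) treated the positive wavelet estimator of Walter and Shen (1999), which is itself a density. He observed that $I_n$ then contains a linear term which is absent for orthogonal wavelets. Because of this term, his norming is $O(n^{9/10})$ at every resolution level.

It is natural to ask whether a better positive kernel could remove the linear term. Positivity alone does not prevent this, since the histogram is both positive and an orthogonal projection. The related results known to us do not settle the question. Devroye and Penrod (1984) bounded the mean $L_1$ error of nonnegative convolution kernels from below. Ghosh and Huang (1991) showed that the uniform kernel is the best convolution kernel for the Bickel–Rosenblatt test. Derumigny and Schmidt-Hieber (2023) obtained lower bounds for the variance of an estimator, rather than of its loss.

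In this paper the question is answered for all linear estimators with a nonnegative kernel of unit mass. No smoothness, symmetry or bandwidth structure is assumed. Let $R$ be the permitted mean error over a suitable finite family of densities. The smallest possible order of the fluctuations of $I_n$ is
$$n^{-9/10}\quad\text{if } n^{-4/5}\le R\le n^{-2/5},\qquad\quad n^{-1}R^{-1/4}\quad\text{if } n^{-2/5}\le R\ll1 .$$
Thus Ghorai's norming cannot be improved until the mean error exceeds the square root of its usual order $n^{-4/5}$. The lower bound holds in probability, so it applies to any limit law and any centering. Exact constants are then obtained for the variance of $I_n$, for rotation families on the circle.

The use of a few test functions to control a positive operator goes back to Korovkin (1960). The sharp inequality behind Lemma 3.6 is of the linear programming type of Delsarte (1973), and extends the extremal property found by Ghosh and Huang beyond convolution kernels.

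## 2. Notations and some preliminaries

The sample space is $\mathbb R$ or the circle $\mathbb T=\mathbb R/\mathbb Z$, which is identified with $[-1/2,1/2]$. The norm and inner product are those of $L_2(dx)$. The letters $c,C$ denote positive constants which do not depend on $n$ or on the kernel.

A measurable kernel $K$ is called *proper* if $K\ge0$ and $\int K(x,y)dx=1$ for every $y$. It may depend on $n$ and on the family of densities considered, but not on the data. Positive wavelet kernels are proper. Define
$$K_y=K(\cdot,y),\qquad \hat f_n=\frac1n\sum_{i=1}^nK_{X_i},\qquad Q(y,z)=\langle K_y,K_z\rangle .$$
The integral operators are also denoted by $K$ and $Q$, and $K^*$ is the adjoint of $K$. We have
$$E_fI_n=\|Kf-f\|^2+n^{-1}E_f\|K_X-Kf\|^2.\tag{2.1}$$
If $f$ is bounded and (2.1) is finite, Hoeffding's decomposition gives
$$\operatorname{Var}_fI_n=\frac{2(n-1)}{n^3}U_f+\frac1n\operatorname{Var}_fL_f(X),\tag{2.2}$$
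where
$$\begin{aligned}
L_f(y)&=n^{-1}Q(y,y)+2(1-n^{-1})Qf(y)-2K^*f(y),\\
U_f&=E_f\,Q^c(X_1,X_2)^2,\\
Q^c(y,z)&=Q(y,z)-Qf(y)-Qf(z)+\langle Qf,f\rangle .
\end{aligned}$$

We say that $K$ has *accuracy $(R,S)$ at $f$* if
$$E_fI_n\le R\quad\text{and}\quad P_f(|I_n-t|\le S)\ge0.997\ \text{ for some real }t .$$
By Chebyshev's inequality the second condition holds with $S=19(\operatorname{Var}_fI_n)^{1/2}$.

For a $C^2$ density define
$$A=\int f^2,\qquad B=\int (f')^2,\qquad D=\operatorname{Var}_ff''(X).$$
For a finite nonnegative measure $\nu$ on $\mathbb T$ define
$$J_\nu f(x)=\int[f(x+t)-f(x)]\nu(dt),\qquad D_\nu=\operatorname{Var}_f\{(f''+J_\nu f)(X)\},\qquad D_*=\inf_\nu D_\nu .$$

Let $b_h$ be the uniform density on $[-h/2,h/2]$, with $b_0*f=f$, and let $\tau_h(t)=(1-|t|/h)_+$. Put $\zeta=n^{-2}$ and
$$T_g(x)=x+\zeta\left\lfloor \frac g\zeta\left(\{x/\zeta\}-\frac12\right)\right\rfloor ,$$
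where $\{\cdot\}$ is the fractional part. Each level set of $T_g(x)-x$ is $\zeta$-periodic and is translated by a multiple of $\zeta$. Hence $T_g$ is a measure preserving bijection of $\mathbb R$ and of $\mathbb T$. The *shuffled box kernel*
$$K(x,y)=b_h(T_g(x)-y),\qquad 0\le g\le h,\tag{2.3}$$
is therefore proper. For $g=0$ it gives the estimator of Rosenblatt (1956).

On the circle let $f^\theta=f(\cdot-\theta)$ and $e_k(x)=e^{2\pi ikx}$, and let $\varphi_k$ be the Fourier coefficients of $f$. Define
$$V_n(f,R)=\inf\Big\{\sup_\theta\operatorname{Var}_{f^\theta}I_n:\ K\text{ proper},\ \sup_\theta E_{f^\theta}I_n\le R\Big\}.$$
If $f$ is bounded away from zero, (2.1) shows that the kernels in this infimum are square integrable. For such a kernel define
$$\begin{aligned}
\kappa(t)&=\int K(y+t,y)dy,&\lambda_k&=\int\kappa(t)\cos2\pi kt\,dt,\\
\gamma(t)&=\int Q(y+t,y)dy,&q_k&=\int\gamma(t)\cos2\pi kt\,dt=\|Ke_k\|^2,\\
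\bar U&=\int U_{f^\theta}\,d\theta,&\beta_k&=\|Ke_k-e_k\|^2=q_k-2\lambda_k+1 .
\end{aligned}$$
Here $\kappa$ is a density, $\gamma$ is even and nonnegative, and $q_0=1+\beta_0$. Finally put $G_v(t)=\operatorname{Cov}_f(v(X),f(X+t))$.

## 3. Main results

Six lemmas are stated first, and the theorems are deduced from them. The lemmas are proved in Section 4. On the line we use a family $\mathcal F$ of either of the following kinds.

**(A1):** $\mathcal F=\{f_0,f_1\}$. Both densities are positive and Lipschitz on a compact interval $J$ and vanish elsewhere. The ratio $r=f_1/f_0$ satisfies $|r(x)-r(y)|\ge c|x-y|$ on $J$. In this case put $\chi=1_J$.

**(A2):** $\mathcal F=\{p_0,\ p_1,\ p_2,\ (p_0+f_0)/2,\ (p_0+f_1)/2\}$. Here $f_0$ is an even $C^\infty$ density supported in $[-1,1]$, $r(x)=1+x/2$ and $f_1=rf_0$. Further, $\chi$ is a $C^\infty$ function with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and $p_k=r^k\chi/\int r^k\chi$.

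LEMMA 3.1. *Let $K$ be proper with accuracy $(R,S)$ at a bounded density $f$. If $|u|\le Mf$ and $\int u=0$, then*
$$|\langle u,Kf-f\rangle|\le C\big(\sqrt n\,S+R+\sqrt R\,\|Ku-u\|+n^{-1/2}\big),$$
*where $C$ depends only on $M$ and $\|f\|_\infty$.*

LEMMA 3.2. *Let $f$ be a bounded density with bounded support. There are $c,\eta>0$ with the following property. If $\max(R,h,1/n)\le\eta$, if $K$ is proper with accuracy $(R,S)$ at $f$, and if*
$$\iint_{|x-y|\le h}K(x,y)f(y)\,dxdy\ge\frac14,$$
*then $S\ge cn^{-1}h^{-1/2}$.*

LEMMA 3.3. *Assume (A1) or (A2). If $K$ is proper with accuracy $(R,n^{-9/10})$ at every $f\in\mathcal F$, then*
$$\Delta:=\iint\chi(x)K(x,y)f_0(y)(r(x)-r(y))^2dxdy\le C(R+n^{-2/5}).$$

LEMMA 3.4. *Let $f$ be a $C^2$ density on $\mathbb T$, or on $\mathbb R$ with compact support. Let $h\to0$ and $nh\to\infty$.*

(i) *For the kernel (2.3),*
$$E_fI_n\le\frac{Bg^2}{12}+O\Big(h^4+\frac1{nh}\Big),\qquad
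\operatorname{Var}_fI_n=\frac{4A+o(1)}{3n^2h}+\frac{D+o(1)}n\Big(\frac{h^2-g^2}{12}\Big)^2 .$$

(ii) *On $\mathbb T$, fix $\nu$ and let $K(x,y)=(b_h+\frac{h^2}{24}J_\nu b_h)(x-y)$. This kernel is proper for small $h$, and*
$$E_fI_n=O\Big(h^4+\frac1{nh}\Big),\qquad
\operatorname{Var}_fI_n=\frac{4A+o(1)}{3n^2h}+\frac{(D_\nu+o(1))h^4}{144\,n}.$$

*On $\mathbb T$ these estimates are uniform over the rotations of $f$.*

In the next two lemmas $f$ is a positive $C^2$ density on $\mathbb T$, and $K$ is proper with $\sup_\theta E_{f^\theta}I_n\le R\le1$.

LEMMA 3.5. *We have $\sum_k|\varphi_k|^2\beta_k\le R$. For every nonconstant $v\in L_2(\mathbb T)$,*
$$\sup_\theta\operatorname{Var}_{f^\theta}I_n\ge\frac{2(n-1)}{n^3}\bar U+\frac4{n\operatorname{Var}_fv(X)}\Big(\int G_v\,[(1-n^{-1})\gamma-\kappa]\Big)^2 .\tag{3.1}$$

LEMMA 3.6. *Let $\delta=1/N$ for an integer $N\ge2$. If $\int\min(t^2/\delta^2,1)\gamma(t)dt\le1/6$, then*
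$$\bar U\ge(1-C\delta)\frac{2A}{3\delta}.$$

The hypothesis of Lemma 3.6 will be checked by means of
$$\min(t^2/\delta^2,1)\le\frac{\sin^2\pi kt}{\sin^2\pi k\delta}+1\{|t|>1/(2k)\},\qquad k\ge1,\quad \delta\le\frac1{2k}.\tag{3.2}$$
This holds because the sine is increasing and concave on $[0,\pi/2]$.

**THEOREM 3.1.** *Assume (A1) or (A2). There are positive constants $c,R_0,n_0$, depending only on $\mathcal F$, with the following property. If $n\ge n_0$, $R\le R_0$, and a proper kernel has accuracy $(R,S)$ at every $f\in\mathcal F$, then*
$$S\ge c\,n^{-1}(R+n^{-2/5})^{-1/4}.$$
*In particular, suppose that for each $f\in\mathcal F$ a sequence of proper kernels has $E_fI_n=O(n^{-2/5})$, and that $d(n)(I_n-t_n(f))$ is bounded in probability for some constants $t_n(f)$. Then $d(n)=O(n^{9/10})$.*

PROOF. We may assume $S\le n^{-9/10}$, since otherwise the bound holds with $c=1$. By (2.1) and linearity, $\|Kf_0-f_0\|\le3\sqrt R$. Hence the measure $\chi(x)K(x,y)f_0(y)dxdy$ has total mass
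$$\langle\chi,Kf_0\rangle\ge1-C\sqrt R\ge3/4 .$$
Take $h=C_1(R+n^{-2/5})^{1/2}$. By Lemma 3.3 the mass of $\{|x-y|>h\}$ is at most $C\Delta/h^2$, which is at most $1/4$ if $C_1$ is large. So the mass of $\{|x-y|\le h\}$ is at least $1/2$.

The family $\mathcal F$ contains a density $f\ge f_0/2$, and Lemma 3.2 applied to it gives the bound. The last assertion follows on taking $R=Cn^{-2/5}$ and $S=C/d(n)$.

**THEOREM 3.2.** *Let $R_n\to0$ and $R_n\ge n^{-4/5}$. There are proper kernels such that, for every compactly supported $C^2$ density on $\mathbb R$,*
$$E_fI_n=O(R_n),\qquad(\operatorname{Var}_fI_n)^{1/2}=O\big(n^{-1}(R_n+n^{-2/5})^{-1/4}\big).$$
*Hence the order in Theorem 3.1 is attained under (A2).*

PROOF. Apply Lemma 3.4(i). Take $g=0$, $h=n^{-1/5}$ if $R_n\le n^{-2/5}$, and take $g=h=\sqrt{R_n}$ otherwise.

**THEOREM 3.3.** *Let $f$ be a positive $C^2$ density on $\mathbb T$ with $\varphi_1\ne0$. Then $D_*>0$. If $n^{4/5}R_n\to\infty$ and $n^{2/5}R_n\to0$, then*
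$$n^{9/5}V_n(f,R_n)\to\frac53A^{4/5}\Big(\frac{D_*}{48}\Big)^{1/5}.$$

PROOF. Choose $x_0$ so that $u(x)=\cos2\pi(x-x_0)$ satisfies $\int u(x)f(x+t)dx=|\varphi_1|\cos2\pi t$. For every $\nu$,
$$\operatorname{Cov}_f(u/f,\ f''+J_\nu f)=\langle u,f''+J_\nu f\rangle\le-4\pi^2|\varphi_1| .$$
Hence $D_*>0$. The asserted limit equals
$$\min_{H>0}\Big\{\frac{4A}{3H}+\frac{D_*H^4}{144}\Big\},\tag{3.3}$$
so the upper bound follows from Lemma 3.4(ii) with $h=Hn^{-1/5}$.

For the lower bound, take kernels satisfying the constraint, along a subsequence on which $n^{9/5}\sup_\theta\operatorname{Var}_{f^\theta}I_n$ has a finite limit $V$. We must show that $V$ is at least (3.3). By Lemma 3.5, $\beta_k=o(n^{-2/5})$ for every fixed $k$ with $\varphi_k\neq0$, and in particular for $k=0,1$. Inequality (3.1) with $v=u/f$ shows that
$$\ell:=\lambda_1-(1-n^{-1})q_1=O(n^{-2/5}).$$
Consequently
$$1-\lambda_1=\beta_1+\lambda_1-q_1\le\beta_1+\ell=O(n^{-2/5}).\tag{3.4}$$
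The measures $n^{2/5}t^2\kappa(t)dt$ on $[-1/2,1/2]$ therefore have bounded mass. Along a further subsequence they converge weakly to a measure $\Gamma$. Put $s=\Gamma(\{0\})$. We bound both terms of (3.1) in terms of $s$.

*The linear term.* Work in $L_2(f\,dx)$ modulo constants. Let $v$ be the element of least norm in the closure of the convex set $\{f''+J_\nu f\}_\nu$. The functions $J_\nu f$ form a cone, so
$$\operatorname{Var}_fv=\operatorname{Cov}_f(v,f'')=D_*,\qquad\operatorname{Cov}_f(v,J_\nu f)\ge0\quad\text{for all }\nu .$$
Thus $G=G_v$ is $C^2$, has its minimum at $0$, and satisfies $G''(0)=D_*$. Let $G_k$ be its Fourier coefficients. From the definition of $\beta_k$,
$$\int G\,(\gamma-\kappa)=\int[G(-t)-G(0)]\kappa(t)dt+\sum_kG_k\beta_k .\tag{3.5}$$
The number $|G_k|$ is $|\varphi_k|$ times the modulus of a Fourier coefficient of $(v-E_fv)f\in L_2$. Hence $\sum k^2|G_k|<\infty$, and $G_k=0$ whenever $\varphi_k=0$. Since $q_k\le q_0$, (3.4) gives
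$$\beta_k\le\beta_0+2(1-\lambda_k)\le\beta_0+2k^2(1-\lambda_1)\le C(1+k^2)n^{-2/5}.$$
By dominated convergence the sum in (3.5) is $o(n^{-2/5})$.

The function $[G(-t)-G(0)]/t^2$ is continuous and nonnegative, with value $D_*/2$ at $0$. Also $n^{-1}\int G\gamma=O(1/n)$. It follows that
$$\liminf n^{2/5}\int G\,[(1-n^{-1})\gamma-\kappa]\ge sD_*/2.\tag{3.6}$$

*The quadratic term.* Since $\beta_k\ge0$,
$$\int\gamma(t)\sin^2\pi kt\,dt=\frac{q_0-q_k}2\le\frac{\beta_0}2+2\int\kappa(t)\sin^2\pi kt\,dt .$$
The case $k=1$ shows that the integral of $\gamma$ outside any fixed neighbourhood of $0$ tends to zero. Fix $H>\sqrt{12s}$ and put $\delta=1/\lfloor n^{1/5}/H\rfloor$. By (3.2), for each fixed $k\ge1$,
$$\limsup\int\min(t^2/\delta^2,1)\gamma(t)dt\le\frac2{H^2}\int\Big(\frac{\sin\pi kt}{\pi kt}\Big)^2\Gamma(dt).$$
As $k\to\infty$ the right side tends to $2s/H^2<1/6$. Hence Lemma 3.6 applies for large $n$.

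Now (3.1) and (3.6) give
$$V\ge\frac{4A}{3H}+D_*s^2\qquad\text{for every }H>\sqrt{12s}.$$
Since $V$ is finite, $s>0$. Letting $H\downarrow\sqrt{12s}$ shows that $V$ is at least (3.3). This completes the proof.

*Remark 3.1.* We have $D_*=D$ if and only if
$$\operatorname{Cov}_f\big(f''(X),\,f(X+t)-f(X)\big)\ge0\quad\text{for all }t.$$
In that case Rosenblatt's estimator, with a suitable bandwidth, attains the limit in Theorem 3.3. The condition holds for the cardioid densities below. It fails if $\int(f')^3\neq0$, because $\operatorname{Cov}_f(f'',f')=-\frac12\int(f')^3$.

**THEOREM 3.4.** *Let $f(x)=1+a\cos2\pi x$ on $\mathbb T$, where $0<a<1$. If $R_n\to0$ and $n^{4/5}R_n\to\infty$, then*
$$V_n(f,R_n)\sim v_n:=\min_{h>0}\Big\{\frac{4A}{3n^2h}+\frac Dn\Big(\frac{h^2}{12}-\frac{R_n}B\Big)_+^2\Big\},$$
*where $A=1+a^2/2$, $B=2\pi^2a^2$ and $D=8\pi^4a^2(1-a^2/2)$. Shuffled box kernels attain this value asymptotically.*

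PROOF. Taking $h=n^{-1/5}$ shows that $v_n=O(n^{-9/5})$. The minimizer $h_*$ therefore satisfies
$$h_*\ge cn^{-1/5},\qquad 0\le h_*^2/12-R_n/B\le Cn^{-2/5}.$$
It follows that $h_*^4+1/(nh_*)=o(R_n)$. Fix $\eta\in(0,1)$ and use (2.3) with
$$h=(1-\eta)h_*,\qquad g=(1-\eta)\sqrt{12R_n/B}.$$
By Lemma 3.4(i), the mean error is eventually at most $R_n$ and the variance is at most $(1+o(1))v_n/(1-\eta)$. Letting $\eta\to0$ proves the upper bound.

For the lower bound it is enough to consider kernels satisfying the constraint with $\sup_\theta\operatorname{Var}_{f^\theta}I_n\le2v_n$. Take $v(x)=\cos2\pi x$ in (3.1). Then
$$G_v(t)=a\operatorname{Var}_f(v)\cos2\pi t,\qquad D=16\pi^4a^2\operatorname{Var}_f(v).$$
Let $\ell=\lambda_1-(1-n^{-1})q_1$ and $w=\ell_+/(2\pi^2)$. The second term of (3.1) is at least $Dw^2/n$, and hence $w=O(n^{-2/5})$.

Define $h$ by $h^2/12=R_n/B+w$, so that $h\to0$. Lemma 3.5 gives $\beta_0+a^2\beta_1/2\le R_n$. Therefore
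$$2\int\gamma(t)\sin^2\pi t\,dt=q_0-q_1=\beta_0+\beta_1+2(\lambda_1-q_1)\le\frac{2R_n}{a^2}+4\pi^2w=\frac{\pi^2h^2}3 .$$
Let $N$ be the largest integer with $\sin(\pi/N)\ge\pi h$. Then $\delta=1/N\sim h$, and (3.2) with $k=1$ verifies the hypothesis of Lemma 3.6. Thus
$$\sup_\theta\operatorname{Var}_{f^\theta}I_n\ge(1-o(1))\frac{4A}{3n^2h}+\frac Dn\Big(\frac{h^2}{12}-\frac{R_n}B\Big)^2\ge(1-o(1))v_n .$$
This completes the proof.

*Remark 3.2.* Theorem 3.1 is false for a single density $f$, as $K(x,y)=f(x)$ shows. The cardioid family shows that neither requirement on the kernel can be dropped from Theorems 3.3 and 3.4.

The signed kernel $1+2\cos2\pi(x-y)$ has unit mass, mean error $O(n^{-1})$ and variance $O(n^{-2})$. The nonnegative kernel
$$b_h(x-y)+2\Big(1-\frac{\sin\pi h}{\pi h}\Big)\big(1+\cos2\pi(x-y)\big)$$
has mass $1+O(h^2)$, and its bias is constant in $x$. With $h=n^{-1/8}$, (2.1) and (2.2) give mean error $O(n^{-1/2})$ and variance $O(n^{-15/8})=o(n^{-9/5})$.

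## 4. Proofs of lemmas

Lemmas 3.1 and 3.2 use a standard symmetrization. Let $X_1',\dots,X_n'$ be an independent copy of the sample, and let $\epsilon_i$ be independent symmetric signs. Choosing $X_i$ if $\epsilon_i=1$ and $X_i'$ otherwise gives another sample from $f$. Put
$$Y=\frac1{2n}\sum_i(K_{X_i}+K_{X_i'})-f,\qquad Z_i=K_{X_i}-K_{X_i'} .$$
The error of the new sample is
$$I^\epsilon=\Big\|Y+\frac1{2n}\sum_i\epsilon_iZ_i\Big\|^2=a_0+\sum_ia_i\epsilon_i+\sum_{i<j}a_{ij}\epsilon_i\epsilon_j,$$
where $a_i=\langle Y,Z_i\rangle/n$, $a_{ij}=\langle Z_i,Z_j\rangle/(2n^2)$, and $a_0$ does not involve the signs.

Bonami's inequality (O'Donnell (2014), Section 9.1) states that a polynomial $F$ of degree at most two in the signs satisfies $EF^4\le81(EF^2)^2$. If $F\ne0$, the Paley–Zygmund inequality then gives $P(F^2>EF^2/4)\ge1/144$. Apply this to $F=I^\epsilon-t$, conditionally on both samples. Outside the event
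$$\Omega=\Big\{\sum_ia_i^2+\sum_{i<j}a_{ij}^2\le4S^2\Big\},$$
the conditional probability of $|I^\epsilon-t|>S$ is at least $1/144$. Hence accuracy $(R,S)$ implies
$$P(\Omega)\ge1-144\times0.003>1/2.\tag{4.1}$$

PROOF OF LEMMA 3.1. Let $v=u/f$ on $\{f>0\}$, and put
$$w_i=v(X_i)-v(X_i'),\qquad W=\frac1{2n}\sum_iw_iZ_i .$$
Since $\int u=0$, we have $EW=Ku$. By (2.1) and $|w_i|\le2M$,
$$E\|W-Ku\|^2\le2M^2R,\qquad E\|Y\|^2\le R .$$
Also $|K^*u|\le\|u\|_\infty$, so $\langle Y,u\rangle$ has mean $\langle Kf-f,u\rangle$ and variance at most $\|u\|_\infty^2/(2n)$. By Markov's inequality and (4.1), there is an outcome in $\Omega$ at which
$$\|Y\|\le C\sqrt R,\qquad\|W-Ku\|\le C\sqrt R,\qquad|\langle Y,u\rangle-\langle Kf-f,u\rangle|\le Cn^{-1/2}.$$
At this outcome $|\langle Y,W\rangle|=\frac12|\sum w_ia_i|\le2M\sqrt n\,S$. The lemma follows from
$$\langle Y,u\rangle=\langle Y,W\rangle-\langle Y,W-Ku\rangle-\langle Y,Ku-u\rangle .$$

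PROOF OF LEMMA 3.2. Take $\eta\le1$. Let $\Lambda$ be the length of an interval containing all points within distance one of the support of $f$. Put
$$K^h_y(x)=K(x,y)1\{|x-y|\le h\},\qquad N_{ij}=1\{|X_i-X_j|\le2h\}.$$
The variables $\int K^h_{X_i}$ lie in $[0,1]$ and have mean at least $1/4$. Their sum is therefore at least $n/8$ with probability at least $1-16/n$. On this event, positivity and the Cauchy–Schwarz inequality give
$$\sum_{i,j}N_{ij}Q(X_i,X_j)\ge\Big\|\sum_iK^h_{X_i}\Big\|^2\ge\frac{n^2}{64\Lambda}.$$
Since $Q\ge0$,
$$\sum_{i\ne j}N_{ij}\langle Z_i,Z_j\rangle\ge\sum_{i,j}N_{ij}Q(X_i,X_j)-\Xi,$$
where
$$\Xi=\sum_iQ(X_i,X_i)+2\sum_{i\ne j}N_{ij}Q(X_i,X_j').$$
By (2.1), $EQ(X_i,X_i)\le nR+C$. For $i\ne j$, integrating first over $X_j$ gives
$$EN_{ij}Q(X_i,X_j')\le4h\|f\|_\infty\|Kf\|^2\le Ch,\qquad EN_{ij}\le Ch .$$
Thus $E\Xi\le Cn^2(R+n^{-1}+h)$. If $\eta$ is small, then with probability exceeding $1/2$,
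$$\sum_{i\ne j}N_{ij}\langle Z_i,Z_j\rangle\ge cn^2\qquad\text{and}\qquad\sum_{i\ne j}N_{ij}\le Cn^2h .$$
By (4.1) this event meets $\Omega$. At a common outcome, the Cauchy–Schwarz inequality gives
$$4S^2\ge\frac1{8n^4}\sum_{i\ne j}\langle Z_i,Z_j\rangle^2\ge\frac c{n^2h}.$$

PROOF OF LEMMA 3.3. Put $\mu_k=\int r^k\chi/\int\chi$, and define
$$u_0=\chi\,(r^2-\mu_2),\qquad u_1=-2\chi\,(r-\mu_1),\qquad m(y)=\int\chi(x)K(x,y)dx .$$
Then $\int u_j=0$ and $m\le1$. Use $f_1=rf_0$, and the fact that $\chi=1$ on the support of $f_0$. Expanding the square in $\Delta$ gives
$$\sum_{j=0}^1\langle u_j,Kf_j-f_j\rangle=\Delta+\int(1-m)f_0\,(r^2-2\mu_1r+\mu_2)\ge\Delta,\tag{4.2}$$
because $\mu_2\ge\mu_1^2$.

Assume (A2). The functions $u_j$ lie in the span of $p_0,p_1,p_2$, so $\|Ku_j-u_j\|\le C\sqrt R$. Also $|u_j|\le Cp_0$. Apply Lemma 3.1 at $p_0$ and at $(p_0+f_j)/2$. By linearity, each term on the left of (4.2) is at most $C(R+n^{-2/5})$, as required.

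Assume (A1). Write $u_j=f_0v$, where $v$ is Lipschitz on $J$. Outside $J$ we have $|Ku_j-u_j|\le C|Kf_0-f_0|$. For $x\in J$,
$$(Ku_j-u_j)(x)=v(x)(Kf_0-f_0)(x)+\int K(x,y)f_0(y)[v(y)-v(x)]dy .$$
The square of the last integral is at most $C\,Kf_0(x)\Delta(x)$, where
$$\Delta(x)=\int K(x,y)f_0(y)(r(x)-r(y))^2dy\le C\,Kf_0(x).$$
If $Kf_0(x)\le2\|f_0\|_\infty$, that square is at most $C\Delta(x)$. Otherwise $Kf_0(x)\le2(Kf_0-f_0)(x)$, and it is at most $C(Kf_0-f_0)^2(x)$. Integration yields
$$\|Ku_j-u_j\|^2\le C(\Delta+R).$$
Since $|u_j|\le Cf_j$, Lemma 3.1 and (4.2) give
$$\Delta\le C\big(R+n^{-2/5}+\sqrt{R\Delta}\big).$$
As $\Delta$ is finite, the lemma follows.

PROOF OF LEMMA 3.4. (i) Let $\tilde f=n^{-1}\sum b_h(\cdot-X_i)$, so that $\hat f_n=\tilde f\circ T_g$. Put $\psi=f\circ T_g^{-1}-b_g*f$. Since $T_g$ preserves measure,
$$I_n=\|\tilde f-b_g*f\|^2+\big(\|f\|^2-\|b_g*f\|^2\big)-2\langle\tilde f,\psi\rangle .\tag{4.3}$$
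We have $T_g^{-1}(x)=x-g(\{x/\zeta\}-\frac12)+O(\zeta)$, and $f$ is Lipschitz. Hence the average of $\psi$ over each cell $[j\zeta,(j+1)\zeta)$ is $O(\zeta)$. As $\psi$ is bounded, $\|b_h*\psi\|_\infty=O(\zeta/h)$. The last term of (4.3) is therefore $O(n^{-2}h^{-1})=o(n^{-1}h^{-1/2})$, uniformly in the sample. It affects neither assertion.

The second term of (4.3) is not random, and equals
$$\frac12\iint[f(x+t)-f(x)]^2(b_g*b_g)(t)\,dxdt\le\frac{Bg^2}{12}.$$
For the first term note that, uniformly in $x$,
$$(b_h*f-b_g*f)(x)=\int_g^h\int_{-1/2}^{1/2}sf'(x+ts)\,dsdt=\frac{h^2-g^2}{24}\,(f''(x)+o(1)).\tag{4.4}$$
Its mean is thus $O(h^4+1/(nh))$.

Its variance is given by (2.2), with $Q(y,z)=h^{-1}\tau_h(y-z)$ and with $K^*f$ replaced by $b_h*b_g*f$. Since $Qf$ is bounded,
$$U_f=E_fQ(X_1,X_2)^2+O(1)=\frac{2A+o(1)}{3h}.$$
Since $Q(y,y)$ is constant, (4.4) gives
$$L_f=\text{const}+\frac{h^2-g^2}{12}(f''+o(1))+O(1/n).$$
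This proves (i).

(ii) The kernel is a mixture of translates of $b_h$ once $h^2\nu(\mathbb T)\le24$. By (4.4) with $g=0$,
$$Kf-f=\frac{h^2}{24}(f''+J_\nu f+o(1))$$
uniformly. Moreover $Q(y,z)=h^{-1}\tau_h(y-z)+O(h)$, the diagonal of $Q$ is constant, and $K^*$ is an approximate identity. The calculation in (i) now applies with $g=0$ and with $f''+J_\nu f$ in place of $f''$.

All the error terms depend only on bounds for $f$ and its first two derivatives, and on the modulus of continuity of $f''$. This gives the uniformity over rotations.

PROOF OF LEMMA 3.5. By orthogonality in $\theta$,
$$\int\|Kf^\theta-f^\theta\|^2d\theta=\sum_k|\varphi_k|^2\beta_k ,$$
and the first assertion follows from (2.1).

For the second we may assume that the left side of (3.1) is finite. Put $u=(v-E_fv)f$, and let $u^\theta,v^\theta$ denote rotations. Then
$$\operatorname{Cov}_{f^\theta}(L_{f^\theta},v^\theta)=\langle L_{f^\theta},u^\theta\rangle,\qquad\int u^\theta(y)d\theta=0,\qquad\int u^\theta(y)f^\theta(z)d\theta=G_v(z-y).$$
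The term $Q(y,y)/n$ thus disappears on averaging over $\theta$, and
$$\int\operatorname{Cov}_{f^\theta}(L_{f^\theta},v^\theta)\,d\theta=2\int G_v\,[(1-n^{-1})\gamma-\kappa].$$
Averaging (2.2) over $\theta$ and using the Cauchy–Schwarz inequality gives (3.1).

PROOF OF LEMMA 3.6. Consider the periodic Bernoulli polynomial
$$\mathcal B(s)=\{s\}^2-\{s\}+\frac16=\sum_{k\ge1}\frac{\cos2\pi ks}{\pi^2k^2}.$$
For $|t|\le1/2$,
$$\tau_\delta(t)+\min(t^2/\delta^2,1)-\frac56\ge\mathcal B(Nt).\tag{4.5}$$
Indeed, equality holds for $|t|\le\delta$, and elsewhere the left side equals $1/6=\max\mathcal B$. Furthermore
$$\int\mathcal B(Nt)\gamma(t)dt=\sum_{k\ge1}\frac{q_{kN}}{\pi^2k^2}\ge0 .$$
Integrating (4.5) against $\gamma\ge0$, and using $q_0\ge1$, we obtain
$$\int\tau_\delta\gamma\ge\frac56q_0-\frac16\ge\frac23 .$$

Put $\tau(y,z)=\tau_\delta(y-z)$, and define $\tau^c$ from $\tau$ as $Q^c$ was defined from $Q$. Under each $f^\theta$,
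$$E[Q^c\tau]=E[Q\tau^c],\qquad\tau^c\ge\tau-2\|f\|_\infty\delta .$$
The function $\omega(t)=\int f(x)f(x+t)dx$ satisfies $A-C|t|\le\omega(t)\le A$. Also $\int\gamma=1+\beta_0\le2$. Hence
$$\int E_{f^\theta}[Q^c\tau]\,d\theta\ge\int(\tau_\delta-2\|f\|_\infty\delta)\,\gamma\,\omega\ge\frac{2A}3-C\delta,$$
while
$$\int E_{f^\theta}[\tau^2]\,d\theta=\int\tau_\delta^2\,\omega\le\frac{2A\delta}3 .$$
The Cauchy–Schwarz inequality now gives $\bar U\ge(1-C\delta)2A/(3\delta)$. This completes the proof.

## REFERENCES

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates, *Ann. Statist.*, **1**, 1071–1095.

Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory, *Philips Res. Rep. Suppl.*, **10**.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off, *Ann. Statist.*, **51**, 1510–1533.

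Devroye, L. and Penrod, C. S. (1984). Distribution-free lower bounds in density estimation, *Ann. Statist.*, **12**, 1250–1262.

Ghorai, J. K. (2003). A central limit theorem for the $L_2$ error of positive wavelet density estimator, *Ann. Inst. Statist. Math.*, **55**, 619–637.

Ghosh, B. K. and Huang, W.-M. (1991). The power and optimal kernel of the Bickel–Rosenblatt test for goodness of fit, *Ann. Statist.*, **19**, 999–1009.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.*, **14**, 1–16.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*, Hindustan Publishing, Delhi.

Lu, L. (2012). On the integrated squared error of the linear wavelet density estimator, arXiv:1210.7850.

O'Donnell, R. (2014). *Analysis of Boolean Functions*, Cambridge University Press, New York.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.*, **27**, 832–837.

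Walter, G. G. and Shen, X. (1999). Continuous non-negative wavelets and their use in density estimation, *Comm. Statist. Theory Methods*, **28**, 1–17.

Zhang, S. and Zheng, Z. (1999). On the asymptotic normality for $L_2$-error of wavelet density estimator with application, *Comm. Statist. Theory Methods*, **28**, 1093–1104.
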